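# Alternating Chains and a Global Curvature Sandwich: When Is the Cross-Entropy of Inverse Optimal Transport Convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy objective of entropic inverse optimal transport (IOT) is convex in the cost when the data have the marginals prescribed to the model. Sampling noise and row weights both break this equality. We determine exactly how much mismatch convexity survives. **The core technical result is a chain formula**: over all costs, the extreme relative response of a Sinkhorn entry to a change of marginals is an explicit minimum $\kappa$ over nested sets of states.

T1 (curvature): at every cost, the Hessian lies between two multiples of the Fisher information that depend on neither the cost nor $\varepsilon$. Both are optimal when $a_{\max}+b_{\max}<1$.

T2 (dichotomy): under the same condition, the objective is convex if and only if $\kappa\ge0$. Otherwise, for positive data, some affine line of costs has a spurious local minimum. Deciding convexity is coNP-complete.

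T3 (row weights): for $K\ge3$ states and $a=b$, every weighting not proportional to $a$ admits a correctly specified two-feature model with at least $K-2$ spurious population minima.

T4 (sample size): for uniformly random known marginals, the negative log-likelihood becomes convex at $n\asymp K\,16^K$ samples.

**Dependency structure.** The chain formula gives T1, and T1 gives T2 and T4. T3 rests on a separate construction.

## 1 Introduction

**The problem.** Entropic IOT fits a cost $C$ to a data matrix $P\ge0$ by minimizing
$$\ell_P(C)=-\sum_{i,j}P_{ij}\log\pi_{ij}(C),$$
where $\pi(C)$ is the entropic plan with marginals $a,b$. Dong, Li, Gong, Li and Liu [1] treat $a,b$ as known and weight all rows of the observed transition operator equally. Either choice separates the marginals of $P$ from $a,b$, and the second does so even with infinite data. They prove convergence near the truth and report restarts that end in spurious basins. We ask: *how far can the marginals of the data move from the prescribed marginals before convexity is lost, and what happens then?*

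**Core contribution: the chain formula.** For a set $S$ of source and target states, let $d(S)$ be its prescribed source mass minus its prescribed target mass. Let $p(S)$ be the same difference for the marginals of $P$. When $a_{\max}+b_{\max}<1$, we show that $\ell_P$ is convex exactly when $d(S)=0$ implies $p(S)=0$, and
$$\sum_{m=1}^N\frac{p(S_m)}{|d(S_m)|}\ge0$$
for every chain $S_1\subset\dots\subset S_N$ on which $d$ has signs $+,-,\dots,+$.

**Overview of the method.** The Hessian is the Fisher information reweighted cell by cell. The weights are voltages in an electrical network whose conductances are the plan entries. We write each voltage as an average of chain sums, and then realize an extremal chain at a vertex of the transport polytope.

**Comparison with classical IOT work.** Convexity for matching marginals goes back at least to Dupuy, Galichon and Sun [2] and underlies [3, 4]. It is the case $p=d$ of our criterion. Li, Ye, Zhou and Zha [5] study the error caused by noisy marginals and propose a nonconvex formulation that relaxes them. The linear system for the derivative of the plan in its marginals is standard [9]. The stability bounds of [10, 11] depend on the cost and on $\varepsilon$, whereas the chain formula gives the exact extreme values over all costs.

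**Recent IOT progress.** Bao, Li and Sun [6] obtain a convex program for several observations, each fitted with its own marginals. Peyré, Poon and Tron [7] study the curvature of the convex gap loss. In [1], the Hessian of the row-weighted population objective is computed at the true parameter; T1 applies at every cost and to all data. In inverse reinforcement learning, Schlaginhaufen and Kamgarpour [8] give an analogous example of a likelihood that is not quasiconvex. We know of no earlier convexity criterion for mismatched marginals.

**Borrowed ideas.** We use reciprocity in electrical networks [12] and the face structure of transport polytopes [13]. Rounding a vector with partial sums in $[0,1]$ to alternating signs is familiar from the alternating sign matrix polytope [14]. Our hardness reduction follows the hardness of testing degeneracy [15], and T4 adapts the second-moment method for number partitioning [16].

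**Strength of the claims.** Sufficiency of the criterion holds for all positive marginals, while necessity uses $a_{\max}+b_{\max}<1$. The criterion concerns all costs at once, so a particular feature set can remain convex outside it. The spurious minima in T2 use a known offset in the cost; those in T3 do not. The features in T3 are constructed, and we do not claim that they explain the experiments of [1].

**Notation.** The sets $\mathcal R$ of rows and $\mathcal C$ of columns have sizes $K,K'\ge2$, and $V=\mathcal R\sqcup\mathcal C$ is the set of states. A *cell* is a pair $(i,j)\in\mathcal R\times\mathcal C$. For $p\in\mathbb R^V$ we write $p(S)=\sum_{v\in S}p_v$. Products, quotients and logarithms of matrices are entrywise.

## 2 Preliminaries

**The gauge and tangent spaces.** For $h\in\mathbb R^V$ and a matrix $X$, put
$$(\Delta h)_{ij}=h_i-h_j,\qquad(\operatorname{div}X)_i=\sum_jX_{ij},\qquad(\operatorname{div}X)_j=-\sum_iX_{ij}.$$
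Then $\langle\operatorname{div}X,h\rangle=\langle X,\Delta h\rangle$. The gauge space $\mathcal G=\operatorname{range}\Delta$ and the tangent space $\mathcal T=\ker\operatorname{div}$ are orthogonal complements.

**Entropic optimal transport.** Fix $\varepsilon>0$ and positive probability vectors $a,b$. Put $d=(a,-b)\in\mathbb R^V$. The polytope of plans $\mathcal M=\{\pi\ge0:\operatorname{div}\pi=d\}$ has dimension $(K-1)(K'-1)$. Its vertices are the plans whose support is a forest. A plan is *connected* if its support is a connected graph on $V$.

The entropic plan $\pi(C)$ is the unique plan of the form
$$\log\pi=-C/\varepsilon+\Delta h.\tag{1}$$
It is real analytic in the cost and the marginals. Every positive plan occurs, and $\pi(C)=\pi(C')$ if and only if $C-C'\in\mathcal G$.

**The estimation problem.** A model is a family $C_\theta=C_0-\sum_{k=1}^F\theta_k\Phi_k$, with features $\Phi_k$ and offset $C_0$. The cross-entropy of an observed transition operator $\widehat Q$ with row weights $\rho_i>0$ equals $\ell_P(C_\theta)$ up to a constant, where $P_{ij}=\rho_i\widehat Q_{ij}$. The *population objective* has $\widehat Q_{ij}=\pi_{ij}(C_{\theta^*})/a_i$. The setting of [1] is $C_0=0$ and $\rho_i=1$. A *spurious minimum* is a local minimum that is not global.

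**Cuts.** A *cut* is a nonempty proper subset $S\subset V$. It is *balanced* if $d(S)=0$. Its *out-cells* have their row in $S$ and their column outside, and its *in-cells* are the reverse.

**Assumption 2.1 (Every cell can be emptied).** $a_{\max}+b_{\max}<1$.

**Lemma 2.2.** Under Assumption 2.1:

(a) Every cut with $d(S)\ge0$ has at least two out-cells.

(b) For each cell $e$, the set $\{\pi_e=0\}$ is a facet of $\mathcal M$. Each of its vertices is a limit of connected plans that vanish at $e$ and at another cell.

*Proof.* (a) The cut contains a row and omits a column. If $(i,j)$ were its only out-cell, then $d(S)=a_i+b_j-1<0$.

(b) Let $e=(i,j)$. The following entries, for $i'\ne i$ and $j'\ne j$, define a plan that vanishes only at $e$:
$$\pi_{ij'}=\frac{a_ib_{j'}}{1-b_j},\qquad\pi_{i'j}=\frac{a_{i'}b_j}{1-a_i},\qquad\pi_{i'j'}=\frac{a_{i'}b_{j'}(1-a_i-b_j)}{(1-a_i)(1-b_j)}.$$
So $\{\pi_e=0\}$ is a facet. It has positive dimension, because the assumption excludes $2\times2$ tables. Each of its vertices therefore lies on a face of codimension two in $\mathcal M$ on which $e$ and another cell vanish.

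A disconnected plan vanishes on all cells crossing some balanced cut. If there are $q$ such cells, adding the dimensions of the two diagonal blocks shows that these plans form a face of codimension $q-1$. Part (a), applied to the cut and its complement, gives $q\ge4$. Hence connected plans are dense in every face of codimension two. ∎

## 3 Marginal Response and the Chain Formula

### 3.1 The response and the Hessian

Let $p\in\mathbb R^V$ satisfy $p(V)=0$. A *response* of a plan $\pi$ to $p$ is a matrix $\omega=\Delta\psi\in\mathcal G$ such that
$$\operatorname{div}(\pi\omega)=p.\tag{2}$$
The map $\psi\mapsto\operatorname{div}(\pi\Delta\psi)$ is the graph Laplacian with conductances $\pi$. A connected plan therefore has a unique response $\omega(\pi)$, which is continuous in $\pi$ and linear in $p$. The response to $d$ is the all-ones matrix. By (1), $\omega(\pi(C))$ is the derivative of $\log\pi(C)$ when the marginals move in direction $p$.

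Write $\pi_{uv}$ for the mass of the cell joining states $u$ and $v$, or zero if there is no such cell. Summing (2) over $S$ gives
$$p(S)=\sum_{u\in S,\ v\notin S}\pi_{uv}(\psi_u-\psi_v).\tag{3}$$

Along a line $C+tE$, let dots denote derivatives at $t=0$. The Fisher information in direction $E$ is
$$\mathcal I(C;E)=\sum_e\dot\pi_e^2/\pi_e.$$
It is positive for $E\notin\mathcal G$. Every $\zeta\in\mathcal T$ occurs as $\dot\pi$, by taking $E=-\varepsilon\zeta/\pi$.

**Proposition 3.1 (The Hessian at an arbitrary cost).** With $p=\operatorname{div}P$ and $\pi=\pi(C)$,
$$\boxed{\nabla^2\ell_P(C)[E,E]=\sum_e\omega_e(\pi)\,\frac{\dot\pi_e^2}{\pi_e}.}\tag{4}$$

*Proof.* By (1) and (2), the left side is
$$-\langle P,\Delta\ddot h\rangle=-\langle p,\ddot h\rangle=-\langle\omega,\pi\Delta\ddot h\rangle.$$
Also $\ddot\pi=\dot\pi^2/\pi+\pi\Delta\ddot h$ lies in $\mathcal T$, so it is orthogonal to $\omega$. ∎

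### 3.2 The chain formula (the core result)

**Definition 3.2.** An *alternating chain* is a sequence of cuts $S_1\subset\dots\subset S_N$, with $N$ odd, such that $(-1)^{m-1}d(S_m)>0$. Its *value* is $\sum_mp(S_m)/|d(S_m)|$. The vector $p$ is *compatible* if $p(S)=0$ for every balanced cut. Let $\kappa(p)$ be the least value of an alternating chain if $p$ is compatible, and $-\infty$ otherwise.

Every chain has value $1$ for $p=d$, so $\kappa(p+cd)=\kappa(p)+c$.

**Proposition 3.3 (Chain formula).** For all positive marginals and all $p$ with $p(V)=0$,
$$\boxed{\inf_C\min_e\omega_e(\pi(C))=\kappa(p).}$$

By continuity, the infimum can equally be taken over connected plans. The next two subsections prove the two inequalities.

### 3.3 Every response is an average of chain values

Let $p$ be compatible, let $\pi$ be connected, and fix $e=(i_0,j_0)$. Choose $h$ with
$$\operatorname{div}(\pi\Delta h)=\mathbf 1_{i_0}-\mathbf 1_{j_0},$$
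and put $S_t=\{v:h_v>t\}$. Symmetry of the Laplacian gives
$$\omega_e=\langle p,h\rangle=\int_{\mathbb R}p(S_t)\,dt.\tag{5}$$

Define
$$G(t)=\langle d,(h-t)_+\rangle=\sum_{i,j}\pi_{ij}\big[(h_i-t)_+-(h_j-t)_+\big].$$
By convexity of the positive part, the bracket is at least $\mathbf 1_{h_j>t}(h_i-h_j)$ and at most $\mathbf 1_{h_i>t}(h_i-h_j)$. Summing and using the equation for $h$ gives
$$\mathbf 1_{h_{j_0}>t}\le G(t)\le\mathbf 1_{h_{i_0}>t}.$$
Thus $G$ stays in $[0,1]$, and it moves from $0$ to $1$ as $t$ decreases.

On an interval $J$ between consecutive values of $h$, the set $S_t=S_J$ is constant and $G'=-d(S_J)$. For all but finitely many $u\in(0,1)$, the function $G$ crosses level $u$ an odd number of times. As $t$ decreases, the crossings are alternately upward and downward. The sets $S_J$ at these crossings therefore form an alternating chain.

Choose $u$ uniformly in $(0,1)$. Since $G$ stays in $[0,1]$, the set $S_J$ belongs to the chain with probability $|J|\,|d(S_J)|$. The mean value of the chain is
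$$\sum_{J:\ d(S_J)\ne0}|J|\,p(S_J)=\omega_e,$$
by compatibility and (5). Applying this to both $p$ and $-p$ yields
$$\kappa(p)\le\omega_e(\pi)\le-\kappa(-p).\tag{6}$$

### 3.4 An extremal chain comes from a vertex

For a chain, put $S_0=\emptyset$ and $S_{N+1}=V$, and define the *blocks* $B_m=S_{m+1}\setminus S_m$ for $0\le m\le N$. Then
$$d(B_m)=(-1)^m\big(|d(S_m)|+|d(S_{m+1})|\big).$$

**Lemma 3.4.** Let $p$ be compatible. Some chain of value $\kappa(p)$ has the following property: every row in an even block $B_m$, and every column in an odd block $B_m$, has mass at least $|d(B_m)|$.

*Proof.* Among the minimizing chains, first minimize $N$ and then $d(S_1)+d(S_N)$. Transposing the problem, complementing the cuts and reversing their order preserves these choices and exchanges even and odd blocks. So it suffices to treat a row $i$ in an even block.

Suppose $i\in B_0=S_1$ and $a_i<d(S_1)$. Either $\{i\}$ or $S_1\setminus\{i\}$ can replace $S_1$. The ratio $p(S_1)/d(S_1)$ is a weighted mean of their two ratios, so one replacement does not increase the value. It decreases $d(S_1)$, a contradiction.

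Now let $i\in S'\setminus S$, where $S\subset S'$ are consecutive cuts with $d(S)=-x<0$ and $d(S')=y>0$. Deleting both gives a shorter alternating chain, so
$$\frac{p(S)}x+\frac{p(S')}y<0.\tag{7}$$
A set $U$ with $S\subseteq U\subseteq S'$ can replace $S$ if $d(U)<0$, and can replace $S'$ if $d(U)>0$. If $d(U)=0$, then $p(U)=0$. In all three cases,
$$p(U)\ge(-d(U))_+\frac{p(S)}x+(d(U))_+\frac{p(S')}y.$$

Add these inequalities for $U=S\cup\{i\}$ and $U=S'\setminus\{i\}$. The left sides sum to $p(S)+p(S')$. Moreover,
$$x-(x-a_i)_+-(a_i-y)_+=y-(y-a_i)_+-(a_i-x)_+=\min\{a_i,x,y,x+y-a_i\}.$$
We obtain
$$\min\{a_i,x,y,x+y-a_i\}\left(\frac{p(S)}x+\frac{p(S')}y\right)\ge0.$$
By (7), this forces $a_i\ge x+y$. ∎

**Proof of Proposition 3.3, compatible case.** Take the chain of Lemma 3.4. Choose a row $v_m$ in each even block and a column $v_m$ in each odd block. For $1\le m\le N$, put mass $|d(S_m)|$ on the cell joining $v_{m-1}$ to $v_m$.

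By the lemma, the remaining masses are nonnegative. They balance within each block, so we can couple them there along a forest. The result is a vertex $\pi^0$ of $\mathcal M$.

Exactly one positive cell crosses $S_m$. By (3), any response $\Delta\psi$ of $\pi^0$ satisfies
$$\psi_{v_{m-1}}-\psi_{v_m}=p(S_m)/|d(S_m)|.$$
Its entry at $(v_0,v_N)$ is therefore $\kappa(p)$. If connected plans tend to $\pi^0$, their responses are bounded by (6), and every limit point is a response of $\pi^0$. Hence
$$\omega_{v_0v_N}(\pi)\to\kappa(p)\quad\text{as connected plans }\pi\to\pi^0.\tag{8}$$

**Incompatible case.** Choose a balanced cut $S$ with $p(S)<0$, passing to the complement if needed. Start with the plan that is a product coupling within $S$ and within $V\setminus S$. Choose a row and a column $i,j\in S$, and a row and a column $i',j'\notin S$. Move mass $\tau$ from each of $(i,j)$ and $(i',j')$ to $(i,j')$ and $(i',j)$. For small $\tau>0$, this is a connected plan.

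Applying (3) to the superlevel sets of $\psi$ shows that $\pi_e|\omega_e|\le\|p\|_1$ for every cell. So $\psi$ has bounded oscillation on each side of the cut as $\tau\to0$. Applying (3) to $S$ now gives
$$\omega_e=\frac{p(S)}{2\tau}+O(1)\to-\infty\quad\text{for every out-cell }e.\tag{9}$$
This completes the proof. ∎

### 3.5 Moving the extremum to an empty cell

A negative weight in (4) need not produce negative curvature, because $\dot\pi$ is confined to $\mathcal T$. It does so when it sits on an almost empty cell. A second empty cell will let us cancel the slope.

**Lemma 3.5 (Two empty cells).** Under Assumption 2.1, for every $c>\kappa(p)$ there are a connected plan $\pi$ and distinct cells $e,e'$ such that $\pi_e=\pi_{e'}=0$ and $\omega_e(\pi)<c$.

*Proof.* If $p$ is incompatible, use the plans in (9). By Lemma 2.2(a), they have an empty out-cell and an empty in-cell.

Otherwise, subtract $\kappa(p)d$ from $p$, so that $\kappa(p)=0$. All connected plans then have $\omega\ge0$. Take the chain of Lemma 3.4.

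*Case 1: $N\ge3$.* The vertex $\pi^0$ vanishes at $e=(v_0,v_N)$. Combine (8) with Lemma 2.2(b).

*Case 2: $p_v=0$ for some state $v$.* For positive plans, (2) and $\omega\ge0$ force $\omega_e=0$ on every cell containing $v$. By continuity, this holds for all connected plans. Apply Lemma 2.2(b) to such a cell.

*Case 3: $N=1$ and no $p_v$ vanishes.* Write $S=S_1$ and $y=d(S)$, so $p(S)=0$. Every row in $S$ and every column outside $S$ has mass at least $y$. Equality for a row $i$ would give $d(S\setminus\{i\})=0$, and hence $p_i=0$. Equality for a column is excluded in the same way. All these masses therefore exceed $y$, and each side of the cut contains both rows and columns.

Choose two out-cells $e,\tilde e$ and give them masses $\eta y$ and $(1-\eta)y$, where $0\le\eta\le1$. Couple the remaining positive masses by a product coupling on each side. All these plans are connected, and (3) reads
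$$0=\eta y\,\omega_e+(1-\eta)y\,\omega_{\tilde e}.$$
Thus $\omega_e=0$ for $\eta>0$, and by continuity also for $\eta=0$. At $\eta=0$ the cell $e$ is empty, and any in-cell serves as $e'$. ∎

## 4 T1: The Global Curvature Sandwich

### 4.1 Statement

From now on, $p=\operatorname{div}P$.

**Theorem 4.1 (Sharp curvature bounds).** For every $\varepsilon>0$, every cost $C$ and every $E\notin\mathcal G$,
$$\boxed{\kappa(p)\le\frac{\nabla^2\ell_P(C)[E,E]}{\mathcal I(C;E)}\le-\kappa(-p).}$$
Under Assumption 2.1, the two bounds are the infimum and the supremum of the ratio over $(C,E)$.

### 4.2 Proof

The bounds follow from (4) and (6), and are vacuous for incompatible $p$.

For sharpness, fix $c>\kappa(p)$ and take $\pi,e,e'$ from Lemma 3.5. Let $Z$ be the set of empty cells of $\pi$. Each $z\in Z$ closes a cycle with the connected support. Alternating signs on that cycle give $\xi^z\in\mathcal T$, equal to $1$ at $z$ and $0$ on $Z\setminus\{z\}$. Put
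$$\pi^\tau=\pi+\tau\xi^e+\tau^2\sum_{z\in Z\setminus\{e\}}\xi^z,\qquad\zeta=\xi^e-\beta\tau\xi^{e'}.\tag{10}$$

For small $\tau>0$, the plan $\pi^\tau$ is positive. Take $C=-\varepsilon\log\pi^\tau$ and $E=-\varepsilon\zeta/\pi^\tau$. Uniformly for bounded $\beta$, all cells other than $e$ contribute $O(1)$ to $\mathcal I$ and to (4). Therefore
$$\tau\,\mathcal I(C;E)\to1,\qquad\tau\,\nabla^2\ell_P(C)[E,E]\to\omega_e(\pi)<c.\tag{11}$$
This proves sharpness of the lower bound. The right side of (4) is linear in $p$, so the same argument for $-p$ handles the upper bound. ∎

## 5 T2: The Convexity Dichotomy

### 5.1 Statement

**Theorem 5.1 (Convexity or spurious minima).** Under Assumption 2.1, and for $P$ with positive entries, the following are equivalent.

1. $\kappa(p)\ge0$.
2. $\ell_P$ is convex in the cost.
3. No model has a spurious minimum.
4. No model with one feature and an offset has a spurious minimum.

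The equivalence of 1 and 2 does not require positive entries. The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ require neither hypothesis.

**Corollary 5.2 (A safe radius).** If $\gamma=\min_S|d(S)|>0$, with the minimum over cuts, then
$$\kappa(p)\ge1-\frac{K+K'-1}{\gamma}\max_S|p(S)-d(S)|.$$
In particular, the population objective is convex for every model and every truth if $\max_i|\rho_i/a_i-1|\le\gamma/(K+K'-1)$.

**Corollary 5.3 (Complexity).** Given rational $a,b,P$ satisfying Assumption 2.1, deciding whether $\ell_P$ is convex is coNP-complete.

### 5.2 Proof

**Proof of Theorem 5.1.** Theorem 4.1 gives the assertions about 1 and 2, and $2\Rightarrow3\Rightarrow4$ is immediate. It remains to construct a spurious minimum when $\kappa(p)<0$.

Use (10) with $c=0$. The slope in direction $E$ is $-\langle P,\zeta/\pi^\tau\rangle$. It is affine in $\beta$, and after multiplication by $\tau$ it equals
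$$-P_e+O(\tau)+\beta\big(P_{e'}+O(\tau^2)\big).$$
It therefore vanishes at some $\beta_\tau\to P_e/P_{e'}$. By (11), for small $\tau$ the function $L(t)=\ell_P(C+tE)$ has a strict local maximum at $0$.

Since $E\notin\mathcal G$, equation (1) gives $\|\log\pi(C+tE)\|\to\infty$ as $|t|\to\infty$. As $P>0$ and $\log\pi\le0$, it follows that $L(t)\to\infty$. So $L$ attains its minima on the two half-lines at points $t_-<0<t_+$. Both are strict local minima, by analyticity. If their values differ, one is spurious.

Suppose both values equal $L_0$. The function $-\langle P,\log\pi\rangle$ is strictly convex in $\pi$, and the differential of $C\mapsto\pi(C)$ maps onto $\mathcal T$. Hence $\ell_P$ has at most one critical point modulo $\mathcal G$. Reversing the line if necessary, choose a direction $E'$ of negative derivative at $C+t_+E$, and put
$$L_\eta(t)=\ell_P\big(C+tE+\eta(t-t_-)E'\big).$$

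As $\eta\downarrow0$, this function has local minimizers $t_\eta\to t_-$, with
$$L_\eta(t_\eta)\ge L_0-O(\eta|t_\eta-t_-|)=L_0-o(\eta).$$
On the other hand, $L_\eta(t_+)\le L_0-c'\eta$ for some $c'>0$. Thus $t_\eta$ is spurious for small $\eta$. ∎

**Proof of Corollary 5.2.** A chain has at most $K+K'-1$ cuts, and its value is $1+\sum_m(p-d)(S_m)/|d(S_m)|$. For the population objective, $(p-d)(S)$ is a signed sum of terms $(\rho_i/a_i-1)\pi_{ij}(C_{\theta^*})$ over distinct cells. ∎

**Proof of Corollary 5.3.** A negative chain, or a balanced cut with $p(S)\ne0$, certifies nonconvexity.

For hardness, take a Partition instance of positive integers $m_1,\dots,m_K$ with sum $M$. We may assume that every $m_i<M/2$. Put $a_i=m_i/M$ and $b=(\frac12,\frac12)$. Obtain $P$ from $(a_ib_j)$ by adding $\tau=1/(2MK(K+1))$ to each entry of the first column. If $S$ contains $r$ rows, then $(p-d)(S)$ equals $\tau r$ or $\tau(r-K)$.

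A partition gives a balanced cut with $0<r<K$, so $\kappa(p)=-\infty$. If there is no partition, then $\gamma\ge1/(2M)$, and Corollary 5.2 gives $\kappa(p)\ge0$. ∎

### 5.3 An example

Let $a=(\frac13,\frac13,\frac13)$ and $b=(\frac12,\frac12)$, and let $\hat a,\hat b$ be the marginals of $P$. The chain $\{i\}\subset\{i,j\}\subset\{i,j,i'\}$ gives
$$5\hat a_i+2\hat a_{i'}\ge4\hat b_j\qquad(i\ne i').$$
The other chain inequalities follow from these and from $\hat a,\hat b\ge0$. With equal row weights $\rho_i=\frac13$, the objective is therefore convex exactly when $\frac5{12}\le\hat b_1\le\frac7{12}$.

## 6 T3: Row Weights under Correct Specification

### 6.1 Statement

**Theorem 6.1 (Spurious population minima).** Consider models without offset, and fix $\varepsilon>0$.

(a) Let $K=K'\ge3$ and $a=b$. If $\rho$ is proportional to $a$, every population objective is convex. Otherwise there are an identifiable two-feature model and a true parameter whose population objective has at least $K-2$ spurious minima.

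(b) Let $\rho_i=1$, and let $a,b$ be independent and uniform on the simplex with $K$ states. Fix $r\ge1$. With probability tending to one as $K\to\infty$, there are an identifiable two-feature model and a true parameter whose population objective has at least $r$ spurious minima.

### 6.2 Proof

Put $w_i=\rho_i/a_i$. If $w$ is constant, then $p$ is a positive multiple of $d$, and Theorem 4.1 gives convexity. Otherwise, label the states so that $w_1>w_K$. By rescaling the features, we may take $\varepsilon=1$.

Write $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. The true and fitted plans have the same row sums, so the excess loss is
$$\mathcal E(\theta)=\sum_{i,j}w_i\,\mathrm{kl}\big(\pi_{ij}(C_{\theta^*}),\pi_{ij}(C_\theta)\big).$$

**The features.** Let $H=\{1,\dots,K-1\}$ and $A=4(w_1+w_K)/(w_1-w_K)$. We will choose $D$ large, then $T$ large, then $\delta$ small. For $i\in H$, set
$$f_i(s)=A\sum_{m=1}^{i-1}\big(s-(2m-1)D\big),\qquad g_i(s)=A\sum_{m=1}^{i-1}\big(s-(2m-2)D\big).$$
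Define a matrix $M(t)$ by
$$M_{11}=1,\qquad M_{iK}=\log\delta-t+f_i(t-T),\qquad M_{Ki}=\log\delta-t+g_i(t-T)\qquad(i\in H),$$
with all other entries zero. Write $M(t)=\Phi_1+t\Phi_2$, and take $\theta^*=(1,0)$.

The log cross-ratio of the plan on states $\{1,2\}$ is $\theta_1$. On states $\{1,K\}$ it is $(1-2\log\delta)\theta_1+2\theta_2$. The model is therefore identifiable, and $\mathcal E(\theta)>0$ for $\theta\ne\theta^*$.

**The limit $\delta\to0$.** Put $\theta=(1+\sqrt\delta\,u,\ t)$, with $(u,t)$ in a compact set. Then $-C_\theta=M(t)+o(1)$. By (1), for $i,j\in H$,
$$\pi_{iK}\pi_{Kj}=(1+o(1))\,\delta^2\,\pi_{KK}\pi_{ij}e^{-M_{ij}}\,e^{-2t+f_i(t-T)+g_j(t-T)}.\tag{12}$$
Both $\sum_{i\in H}\pi_{iK}$ and $\sum_{j\in H}\pi_{Kj}$ equal $a_K-\pi_{KK}$. Summing (12) shows that this quantity is $O(\delta)$.

The $H\times H$ block is consequently $\bar\pi(\theta_1)+O(\delta)$, where $\bar\pi(\theta_1)$ is the scaling of that block of $e^{-C_\theta}$ to marginals $a|_H$. Its cross-ratio shows that $\bar\pi'(1)\ne0$. This block thus contributes $\delta cu^2+o(\delta)$ to $\mathcal E$, with $c>0$. The cell $(K,K)$ contributes $O(\delta^2)$.

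By the scaling form, $a_K\bar\pi_{ij}(1)e^{-M_{ij}}=\alpha_i\beta_j$ for positive constants depending only on $a$. Put
$$X(s)=\sum_{i\in H}\alpha_ie^{f_i(s)},\qquad Y(s)=\sum_{j\in H}\beta_je^{g_j(s)}.$$
Equation (12) and the equality of the two sums give
$$\frac{\pi_{iK}}\delta\to x_i(t)=e^{-t}\alpha_ie^{f_i}\sqrt{Y/X},\qquad\frac{\pi_{Kj}}\delta\to y_j(t)=e^{-t}\beta_je^{g_j}\sqrt{X/Y},$$
where $f_i,g_j,X,Y$ are evaluated at $t-T$. Hence, uniformly on compact sets,
$$\frac{\mathcal E(\theta)}\delta\to cu^2+\Psi(t),\tag{13}$$
where
$$\Psi(t)=\sum_{i\in H}w_i\,\mathrm{kl}(x_i(0),x_i(t))+w_K\sum_{j\in H}\mathrm{kl}(y_j(0),y_j(t))\ge0.$$

**The limit $T\to\infty$.** Both $x_1(0)$ and $y_1(0)$ tend to $\lambda=\sqrt{\alpha_1\beta_1}$, and the other $x_i(0),y_j(0)$ tend to zero. For fixed $s$, all $x_i(T+s)$ and $y_j(T+s)$ tend to zero. Their ratios to $x_i(T)$ and $y_j(T)$ do not depend on $T$. Therefore
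$$\Psi(T+s)-\Psi(T)\to\lambda\big(\Lambda(s)-\Lambda(0)\big),\qquad\Lambda(s)=(w_1+w_K)s+\frac{w_1-w_K}2\log\frac{X(s)}{Y(s)}.$$

Replacing $\log X$ by $\max_if_i$ and $\log Y$ by $\max_jg_j$ changes $\Lambda$ by an amount bounded independently of $s$ and $D$. By the choice of $A$, the resulting function is a sawtooth. For $1\le m\le K-2$, its slope is $-(w_1+w_K)$ on $[(2m-2)D,(2m-1)D]$ and $w_1+w_K$ on $[(2m-1)D,2mD]$.

**The minima.** For large $D$, and then large $T$, the function $\Psi$ is thus smaller at the midpoint of each interval $J_m=[T+(2m-2)D,\ T+2mD]$ than at either endpoint. Choose $U$ so that $cU^2$ exceeds all the midpoint values. The limit in (13) is then strictly smaller at the center of each box $[-U,U]\times J_m$ than anywhere on its boundary.

For small $\delta$, the same holds for $\mathcal E$. Each of the $K-2$ boxes has an interior local minimum, and none contains $\theta^*$. This proves (a).

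**Random marginals.** Put $k=r+2$. Sort the rows by mass and split them into $k$ consecutive groups $I_m$ of size $K/k+O(1)$. A uniform point of the simplex is a normalized vector of independent exponentials. By the law of large numbers, the group masses converge in probability to constants $0<\bar a_1<\dots<\bar a_k$. Since $b_{\max}\to0$ in probability, the columns can be split into groups $I'_l$ whose masses have the same limits.

Take the features of (a) for marginals $\bar a$ and weights $1/k$, and extend them as constants on the blocks $I_m\times I'_l$. By (1), the resulting plan is
$$\pi_{ij}=\Pi_{ml}\,\frac{a_i}{a(I_m)}\,\frac{b_j}{b(I'_l)},$$
where $\Pi$ is the plan of the grouped problem. So $\mathcal E/K$ is the grouped excess loss with weights $|I_m|/K\to1/k$. By continuity, the strict inequalities on the $r$ boxes hold with probability tending to one. ∎

## 7 T4: The Sample Size Needed for Convexity

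### 7.1 Statement

**Setting.** Let $a,b$ be independent and uniform on the simplex with $K$ states. Let $\pi^*\in\mathcal M$ depend measurably on them, and let $P$ be the empirical distribution of $n$ independent draws from $\pi^*$. Then $\ell_P$ is the normalized negative log-likelihood with known marginals. We let $K,n\to\infty$, and write "w.h.p." for probability tending to one.

**Theorem 7.1 (Convexity threshold).**

(a) If $n/(K16^K)\to\infty$, then $\ell_P$ is convex w.h.p. Moreover, both bounds in Theorem 4.1 tend to $1$ in probability.

(b) If $n/(K16^K)\to0$ and $\pi^*_{ij}\ge c_0a_ib_j$ for a fixed $c_0>0$, then $\ell_P$ is nonconvex w.h.p.

The condition in (b) holds whenever $\operatorname{osc}(C^*)/\varepsilon$ is bounded for the true cost, since $\pi^*_{ij}\ge a_ib_je^{-2\operatorname{osc}(C^*)/\varepsilon}$ [1, Remark 2.2].

### 7.2 Nearly balanced cuts

We use two published facts.

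- Linear images of a uniform distribution on a convex body are log-concave. In dimension at most two, a log-concave density with covariance $\Gamma$ is at most an absolute constant times $(\det\Gamma)^{-1/2}$ [17, Section 5].
- If log-concave densities converge in distribution to a continuous density, they converge uniformly [18, Proposition 2].

**Lemma 7.2.** Put $\sigma=K^{-1/2}4^{-K}$.

(a) The expected number of cuts with $|d(S)|\le t\sigma$ is $O(t)$, uniformly in $t>0$.

(b) W.h.p., no two distinct cuts with $|d(S)|\le K^2\sigma$ are nested.

(c) If $A_K\to\infty$, then w.h.p. some cut has $|d(S)|\le A_K\sigma$, with its row count and column count both within $\sqrt K$ of $K/2$.

*Proof.* Let $u_S$ be the indicator of $S$, centered separately on rows and on columns. The covariance formula for the uniform simplex gives
$$\operatorname{Cov}(d(S),d(S'))=\frac{\langle u_S,u_{S'}\rangle}{K(K+1)}.$$

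(a) All but an exponentially small fraction of the $4^K$ sets have $\|u_S\|^2\ge K/8$. For these, the density of $d(S)$ is $O(\sqrt K)$. The remaining cuts have density $O(K)$, except for $\mathcal R$ and $\mathcal C$, where $|d(S)|=1$. Summing proves (a).

(b) Call a cut *mixed* if it contains some but not all rows, and some but not all columns. There are $O(2^K)$ other cuts, and w.h.p. none of them has $|d(S)|\le K^2\sigma$.

If two mixed cuts are neither equal nor complementary, their sign patterns show that $u_S,u_{S'}$ are linearly independent. The vectors $Ku_S,Ku_{S'}$ are integral, so their Gram determinant is at least $1$. The joint density of $(d(S),d(S'))$ is therefore $O(K^4)$. There are at most $9^K$ nested pairs, and $9^KK^8\sigma^2\to0$.

(c) We may assume $A_K\le K$. Consider the cuts with the stated counts that contain row $1$. There are $\Theta(4^K)$ of them, and no two are complementary. Let $W$ count those with $|d(S)|\le A_K\sigma$.

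The variables $Z_S=\sqrt{2K}\,d(S)$ have bounded means and variances tending to $1$. Call a pair *good* if $|\langle u_S,u_{S'}\rangle|\le K^{3/4}$. Represent $a,b$ by normalized exponentials. Lyapunov's central limit theorem and Slutsky's lemma show that, along any sequence of good pairs, the centered vector $(Z_S,Z_{S'})$ tends to a standard Gaussian. The same holds for a single $Z_S$, and the densities converge uniformly by log-concavity.

It follows that $\mathbb EW\asymp A_K$, and that the joint probabilities of good pairs factor up to a uniform $1+o(1)$. Hoeffding's inequality for $\langle u_S,\mathbf 1_{S'}\rangle=\langle u_S,u_{S'}\rangle$ bounds the number of other pairs by $2\cdot16^Ke^{-\sqrt K}$. By the density bound in (b), those with $S\ne S'$ contribute $o(A_K^2)$ to $\mathbb EW^2$. The diagonal contributes $O(A_K)$. Thus $\operatorname{Var}W=o((\mathbb EW)^2)$, and $W>0$ w.h.p. ∎

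### 7.3 Proof of Theorem 7.1

Given $a,b$, the variable $p(S)$ is an average of $n$ independent variables in $\{-1,0,1\}$ with mean $d(S)$. Almost surely, no cut is balanced. Put $\nu=n\sigma^2=n/(K16^K)$.

**Above the threshold.** Let $R_S=|p(S)-d(S)|/|d(S)|$. Then $\mathbb E[R_S^2\mid a,b]\le1/(n\,d(S)^2)$. Lemma 7.2(a), summed over dyadic ranges of $|d(S)|$, gives
$$\mathbb E\sum_{S:\ |d(S)|>t\sigma}R_S^2=O\!\left(\frac1{\nu t}\right).\tag{14}$$
Take $t=\nu^{-1/2}$. W.h.p. this sum includes every cut, so $\max_SR_S\to0$ in probability.

By Lemma 7.2(b) and Cauchy–Schwarz, w.h.p. every chain satisfies
$$\sum_mR_{S_m}\le\max_SR_S+\Big(2K\sum_{S:\ |d(S)|>K^2\sigma}R_S^2\Big)^{1/2}.$$
The right side tends to zero in probability, by (14) with $t=K^2$. All chain values therefore tend uniformly to $1$, which proves (a).

**Below the threshold.** Choose $A_K\to\infty$ with $A_K\sqrt\nu\to0$. Take a cut $S$ from Lemma 7.2(c), chosen from $a,b$ alone, and complement it if necessary so that $d(S)<0$.

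The lightest half of the coordinates of $a$ has limiting mass $(1-\log2)/2>1/10$, and likewise for $b$. So w.h.p. the rows and the columns on each side of $S$ have total mass at least $1/10$. On this event, a sample is an out-cell with probability at least $c_0/100$, and the same holds for in-cells. The Berry–Esseen theorem gives
$$\mathbb P\big(|p(S)|\le20|d(S)|\ \big|\ a,b\big)=O\big(A_K\sqrt\nu+n^{-1/2}\big)\to0.$$

Let $\hat a,\hat b$ be the marginals of $P$. By averaging, there are a row $i\in S$ with $\hat a_i/a_i\le10$ and a column $j\notin S$ with $\hat b_j/b_j\le10$. The chain $\{i\}\subset S\subset V\setminus\{j\}$ has value at most $20+p(S)/|d(S)|$. The one-cut chain $V\setminus S$ has value $-p(S)/|d(S)|$.

W.h.p. one of these two values is negative. Assumption 2.1 also holds w.h.p., so Theorem 5.1 proves (b). ∎

## 8 Conclusion

When $a_{\max}+b_{\max}<1$, the data for which the IOT cross-entropy is convex form a polyhedral cone. Its inequalities are indexed by alternating chains and involve only the marginals. Nearly balanced cuts make the cone thin, which explains both the sensitivity to row weights and the exponential sample-size threshold.

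Two questions remain open. One is the exact criterion when $a_{\max}+b_{\max}\ge1$. The other is the exact set of row weights that exclude spurious population minima when no cut is balanced; Corollary 5.2 gives only a sufficient condition there.

## References

1. H. Dong, J. Li, Y. Gong, R. Li, Y. Liu. Sinkhorn linearization and the spectral proxy. arXiv:2608.13201.
2. A. Dupuy, A. Galichon, Y. Sun. Estimating matching affinity matrices under low-rank constraints. *Inf. Inference* 8 (2019).
3. S. Ma, H. Sun, X. Ye, H. Zha, H. Zhou. Learning cost functions for optimal transport. arXiv:2002.09650.
4. F. Andrade, G. Peyré, C. Poon. Sparsistency for inverse optimal transport. arXiv:2310.05461.
5. R. Li, X. Ye, H. Zhou, H. Zha. Learning to match via inverse optimal transport. arXiv:1802.03644.
6. C. Bao, Z. Li, D. Sun. Learning universal costs via multi-observation inverse optimal transport. arXiv:2609.37291.
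7. G. Peyré, C. Poon, O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.
8. A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.
9. M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard, D. Cremers. A unified framework for implicit Sinkhorn differentiation. arXiv:2205.06688.
10. G. Carlier, M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52 (2020).
11. S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.
12. P. Doyle, J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.
13. V. Klee, C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences, Part 1*. AMS, 1968.
14. J. Striker. The alternating sign matrix polytope. *Electron. J. Combin.* 16 (2009).
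15. R. Chandrasekaran, S. Kabadi, K. Murty. Some NP-complete problems in linear programming. *Oper. Res. Lett.* 1 (1982).
16. N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23 (1986).
17. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
18. M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4 (2010).
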